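# A Short Proof of the Pairwise Regret Bound for NDCG

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sun, Qin, Tao and Wang reduced ranking under the Normalized Discounted Cumulative Gain (NDCG) to importance weighted pairwise classification, and stated that the NDCG regret is bounded by the pairwise regret. This paper proves the bound in a few lines from one observation: when a list is reordered, as many documents enter the top k positions as leave them. The proof covers all distributions, keeps the constant 1, and works for every nonincreasing discount. The printed statement needs two corrections. Its strict inequality must allow equality, and we determine exactly when equality occurs. The classifier and its competitor must also be charged the same importance weights. We show that the bound is false if each uses its own.

**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]; I.2.6 [Learning]

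**General Terms:** Theory

**Keywords:** Learning to rank, NDCG, reduction, regret

## 1. INTRODUCTION

Ranked lists are commonly evaluated by NDCG [8], while ranking functions are often trained on pairs of documents. LambdaRank [3] connects the two by weighting each pair with the change in NDCG caused by swapping it. The main theorem of Sun et al. [11] supports this practice: a classifier with weighted pairwise regret r should give a ranking with NDCG regret at most r.

The published argument leaves two issues.

First, it sorts the list by adjacent swaps and follows the position of each document along the way. Each swap is then compared with a weight computed on the original list. This comparison needs a convex discount and a suitable order of swaps.

Second, the sorting argument bounds a loss, whereas the theorem concerns a regret. The last step of [11] passes from one to the other by subtracting one upper bound from another, which is not valid.

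We avoid both steps. We work with expected gains from the start, so that the pairwise regret has a closed form. We then compare two rankings one cutoff at a time. No induction, intermediate ranking or convexity is needed, and no outside result is used.

Section 2 reviews earlier work. Section 3 gives the definitions and the theorem. Section 4 shows that other readings of the printed statement are false, and Section 5 concludes. The complete proof is in the appendix.

## 2. RELATED WORK

Earlier analyses fall into two groups. The first studies reductions from ranking to classification. Balcan et al. [2] bound the AUC regret by twice the regret of a pairwise classifier, and Ailon and Mohri [1] remove the factor two by randomization. We borrow two standard devices that appear in [1]. One is to optimize a classifier pair by pair. The other is to write the differences of a monotone sequence as a nonnegative combination of cutoffs.

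The second group relates DCG and NDCG to other losses. The use of conditional expected gains comes from Cossock and Zhang [6] for DCG and Ravikumar et al. [10] for NDCG. Calauzènes et al. [4] derive regret bounds for order-preserving surrogates, and Chen et al. [5] and Wang et al. [12] give upper bounds on ranking errors by pairwise losses. Pu et al. [9] transfer AUC regret to NDCG regret with a factor that grows with the list. Closest to our counting step, Jin and Geng [7] pair off misplaced relevant and irrelevant documents to show that, for a linear discount, the DCG error equals a pairwise loss.

None of these devices is claimed as new. Our contribution is to combine them into a direct proof for the weights of [11], and to identify the correct form of the statement. We know of no earlier argument for this regret bound other than the one in [11].

## 3. NDCG REDUCTION FRAMEWORK

A distribution $P$ generates a finite list $U$ of documents, numbered $1,\dots,n$, together with nonnegative relevance labels $y_1,\dots,y_n$. The length may vary, and the labels may depend on each other arbitrarily. We write $t_+=\max(t,0)$.

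### 3.1 NDCG

Fix discounts $b_1\ge b_2\ge\dots\ge0$. The choice in [11] is $b_k=1/\log_2(1+k)$. Setting the discounts to zero after position $K$ gives NDCG@$K$.

A ranking is a permutation $\pi$, where $\pi_i$ is the position of document $i$. Its NDCG is

$$\sum_i a_i\,b_{\pi_i},\qquad a_i=Z\,(2^{y_i}-1).$$

The factor $Z$ depends on the labels and makes the best ranking score 1. We take $Z=0$ if every ranking has zero gain. Given $U$, the expected NDCG is

$$G(\pi)=\sum_i\mu_i\,b_{\pi_i},\qquad \mu_i=E[a_i\mid U].\tag{1}$$

### 3.2 Problem Definition

A pairwise classifier $c$ sees $U$ and prefers one document in each pair. Let $pos_c(i)$ be one plus the number of documents preferred to $i$. The reduction of [11] has two parts. NDCG-Test sorts the documents by $pos_c$, giving a ranking $\pi^c$. NDCG-Train gives the pair $\{i,j\}$ the importance weight

$$w_c(i,j)=|a_i-a_j|\cdot\big|b_{pos_c(i)}-b_{pos_c(j)}\big|.\tag{2}$$

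On these weighted pairs, a classifier $c'$ pays for each pair that it misorders, as in equation (12) of [11]:

$$L_c(c')=E\Big[\sum_{i,j:\ y_i>y_j}w_c(i,j)\,\mathbf 1(c'\text{ prefers }j\text{ to }i)\ \Big|\ U\Big].\tag{3}$$

**Definition 1.** The NDCG regret of $c$ is

$$r(\text{NDCG-Test}(\cdot,c),P)=E_U\big[\max_\pi G(\pi)-G(\pi^c)\big].$$

**Definition 2.** The regret of $c$ on the weighted classification problem produced by NDCG-Train is

$$r(c,\text{NDCG-Train}(P))=E_U\big[L_c(c)-\min_{c'}L_c(c')\big].$$

We adopt two conventions from the appendix of [11]. Optima are taken separately for each $U$. The classifier $c$ *induces a ranking*, meaning that its preferences are transitive, so that $\pi^c=pos_c$. Every scoring function with a fixed rule for ties has this property. The competitor $c'$ is unrestricted, although the proof shows that a transitive one attains the minimum.

In Definition 2 the weights belong to the classification problem, so $c$ and $c'$ face the same weights. Equations (4)–(6) and the appendix of [11], taken literally, recompute the weights for the competitor and so use $\min_{c'}L_{c'}(c')$. Section 4.2 disproves that version of the bound.

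### 3.3 The Main Theorem

Call a pair an *inversion* if $c$ prefers the document with the strictly smaller expected gain $\mu_i$.

**THEOREM 1.** *For every distribution $P$ and every pairwise classifier $c$ that induces a ranking,*

$$r(\text{NDCG-Test}(\cdot,c),P)\ \le\ r(c,\text{NDCG-Train}(P)).$$

*For strictly decreasing discounts, equality holds if and only if, almost surely, every inversion occupies two adjacent positions of $\pi^c$.*

The appendix contains the proof. Nothing is assumed about the learning algorithm or the training set that produced $c$.

The strict inequality printed in [11] therefore fails for an optimal classifier and for lists of two documents. The second assertion recovers it in every case where it is true.

## 4. COUNTEREXAMPLES

This section explains the formulation of Theorem 1 and plays no part in its proof. We use the logarithmic discount, for which

$$b_1=1,\qquad b_2\approx0.63093,\qquad b_3=0.5,\qquad b_4\approx0.43068.$$

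Each example has a single list $U$, and orders are written from top to bottom.

### 4.1 Cycles and Earlier Weights

The classifier must induce a ranking. If $c$ is cyclic on three documents, then $pos_c$ is constant, so all weights vanish and the pairwise regret is zero. Let the only relevant document be one that NDCG-Test does not always put first. The NDCG regret is then positive.

The weights must also come from $c$ itself, as in equation (4) of [11], and not from an arbitrary earlier iterate. Take the labels $(1,0,0)$, let $c$ give the order $2,1,3$, and compute the weights from the order $3,2,1$. The pairwise regret $b_2-b_3$ is smaller than the NDCG regret $b_1-b_2$.

### 4.2 Recomputed Weights

Suppose that the pairwise regret is defined as $L_c(c)-\min_{c'}L_{c'}(c')$.

**Transitive competitors.** Let the labels be $(1,0,0)$ or $(0,1,1)$ with equal probability, and put $z=1/(b_1+b_2)<1$. The loss of a ranking depends only on the position of document 1.

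| Position of document 1 | $2L_c(c)$ |
|---|---|
| 1 | $z(2b_1-b_2-b_3)\approx0.533$ |
| 2 | $(b_1-b_2)+z(b_2-b_3)\approx0.449$ |
| 3 | $b_1+b_2-2b_3\approx0.631$ |

Putting document 1 second thus has zero pairwise regret. Since $\mu=(1/2,\,z/2,\,z/2)$, its NDCG regret is $(1-z)(b_1-b_2)/2>0$. No constant factor repairs this version.

**Arbitrary competitors.** Allowing cyclic competitors can increase the pairwise regret, but the bound still fails. Let the labels be $(3,2,1,0)$, $(0,1,1,1)$ and $(1,1,0,1)$ with probabilities $1-10\varepsilon$, $\varepsilon$ and $9\varepsilon$. Let $c$ give the order $2,1,3,4$. Put $u=\varepsilon/(b_1+b_2+b_3)$, and let $M$ be the contribution of the first labeling to $L_c(c)$. Then

$$L_c(c)=M+u\,[\,2b_2-b_3-b_4+9(b_3-b_4)\,]<M+0.96u.$$

Swapping the top two documents raises $G$ by $M-u(b_1-b_2)>M-0.37u$. The bound would therefore require a competitor with $L_{c'}(c')<1.33u$.

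There are finitely many classifiers, so for small $\varepsilon>0$ such a competitor has zero loss on the first labeling. It thus prefers the smaller index whenever two documents have different values of $pos_{c'}$. On four documents, the sorted values of $pos_{c'}$ can only be

$$(1,2,3,4),\quad(1,3,3,3),\quad(2,2,2,4)\quad\text{or}\quad(2,2,3,3).$$

In the first three cases a document with a smaller value always wins, so documents $1,2,3,4$ carry the values in the order shown. In the last case, the documents of value 2 win exactly three of their four comparisons with those of value 3. This gives a chain of preferences with values $2,3,2,3$, which must run through documents $1,2,3,4$ in that order.

Writing $\beta_i=b_{pos_{c'}(i)}$, we have in all four cases

$$L_{c'}(c')=u\,\big[\,|\beta_1-\beta_2|+|\beta_1-\beta_3|+|\beta_1-\beta_4|+9\,|\beta_3-\beta_4|\,\big].$$

The bracket is approximately $2.06$, $1.50$, $2.00$ and $1.44$, respectively. Each value exceeds $1.33$, so the required competitor does not exist.

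## 5. CONCLUSIONS

The regret bound for the NDCG reduction follows from matching the documents that cross each cutoff in opposite directions. The argument uses only the monotonicity of the discount, so it also covers NDCG@$K$, whose discount is in general not convex. The guarantee concerns the classification problem whose weights are fixed at the current ranking. Minimizing the loss while letting the weights move can select a ranking that is not optimal for NDCG.

## APPENDIX

### Proof of Theorem 1

Fix $U$ and number the documents in the order given by $c$, so that $\pi^c_i=i$.

**Lemma 1.** *For all real $\mu_1,\dots,\mu_n$ and every permutation $\pi$,*

$$\sum_i\mu_i\,(b_{\pi_i}-b_i)\ \le\ \sum_{i<j}(b_i-b_j)(\mu_j-\mu_i)_+.\tag{4}$$

PROOF. Let $1\le k<n$. The permutation $\pi$ moves as many documents $j>k$ into the top $k$ as it moves documents $i\le k$ out. Match them one to one in any way. Then

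$$\sum_{j:\ \pi_j\le k}\mu_j-\sum_{i\le k}\mu_i\ =\sum_{(i,j)\text{ matched}}(\mu_j-\mu_i)\ \le\sum_{i\le k<j}(\mu_j-\mu_i)_+.\tag{5}$$

Multiply by $b_k-b_{k+1}\ge0$ and sum over $k$. On the left, the coefficient of $\mu_i$ telescopes to $(b_{\pi_i}-b_n)-(b_i-b_n)$. On the right, the coefficient of $(\mu_j-\mu_i)_+$ telescopes to $b_i-b_j$. This is (4). □

PROOF (of Theorem 1). Let $i<j$. In (3), preferring $i$, as $c$ does, costs $(b_i-b_j)(a_j-a_i)_+$, and preferring $j$ costs $(b_i-b_j)(a_i-a_j)_+$. Since $t_+-(-t)_+=t$, reversing the choice of $c$ saves $(b_i-b_j)(\mu_j-\mu_i)$ in expectation. It is therefore optimal to reverse exactly the inversions, that is, to sort by decreasing $\mu_i$ with ties broken by index. Hence

$$L_c(c)-\min_{c'}L_c(c')=\sum_{i<j}(b_i-b_j)(\mu_j-\mu_i)_+\ \ge\ \max_\pi G(\pi)-G(\pi^c),$$

by (1) and Lemma 1. Averaging over $U$ proves the bound.

*The case of equality.* Let the discounts be strictly decreasing. If all inversions are adjacent, then they are disjoint, because $\mu_i<\mu_{i+1}<\mu_{i+2}$ would make $(i,i+2)$ an inversion. Swapping all of them attains equality in (4).

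Otherwise there is an inversion $(i,j)$ with $j\ge i+2$, and at least one of $(i,i+1)$ and $(i+1,j)$ is also an inversion. Take $k=i$ or $k=i+1$ accordingly. The right side of (5) then has two positive terms that share a document, and a matching contains at most one of them. So (4) is strict for every $\pi$. Since the NDCG regret is finite, the averaged bound is strict exactly when this case has positive probability. □

*Remark.* Applying Lemma 1 to the realized gains $a_i$ shows that, for each labeling, the NDCG shortfall from a perfect ranking is at most the weighted pairwise loss. This recovers the loss bound of [11, Lemma 1], with equality allowed.
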